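# On the number of multiplications in a rank-one update of an orthogonal matrix decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=UW$, where $U\in\mathbb R^{n\times p}$ has orthonormal columns. Zimmermann's geodesic formula updates this decomposition under a modification $X+ab^T$ with $4np$ multiplications to leading order, and regrouping its terms gives $3np$. We study how far this count can be lowered, in exact real arithmetic and for $p\to\infty$, $n/p^2\to\infty$.

The same factors can be computed with $(2+o(1))np$ multiplications. The constant $2$ is optimal among all arithmetic programs that obtain a new orthonormal basis by a correction of rank $o(p)$. For an arbitrary new orthonormal basis, the constant is at least $3/2$.

We also consider programs that evaluate the formula on distributed rows, exchange $o(n)$ numbers in $s$ rounds and do not rely on the identity $U^TU=I$. Their optimal constant is exactly $5/2$ for $s=1$, and it lies between $2+1/(2s)$ and $2+1/s$ in general. Additions are not counted.

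## 1. Introduction

Updating an orthonormal basis after a rank-one modification is a basic step in least-squares computations and subspace tracking [1, 3, 6]. Let $X=UW$ with $U^TU=I$ and $W\in\mathbb R^{p\times p}$ invertible, and let $a\notin\operatorname{ran}(X)$, $b\ne0$. By following a Grassmann geodesic, Zimmermann [15] obtained $X+ab^T=U_{new}W_{new}$ with

$$
U_{new}=U+(\alpha Uw+\beta q)w^T,\qquad W_{new}=W+(y+\gamma w)b^T. \tag{1.1}
$$

Here $y=U^Ta$, $\rho=\|a-Uy\|$, $q=(a-Uy)/\rho$, and $w$ is the unit vector along $-W^{-T}b$. The scalars $\alpha$, $\beta\ne0$ and $\gamma$ follow from $y$, $\rho$ and $W^{-T}b$ in $O(p)$ operations, with the convention $\operatorname{sign}(0)=1$.

The count in [15] is $4np+O(n+p^3)$. Its leading term comes from $U^Ta$, $Uy$, $Uw$ and an outer product. We show that the three matrix-vector products together cost asymptotically as many multiplications as one, although $Uy$ depends on the result of $U^Ta$. We then show that the remaining $2np$ multiplications are necessary for (1.1).

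### 1.1. Main result: The optimal constants

The computational models are defined in Section 2.

**Theorem 1.1.** *Let $p\to\infty$ and $n/p^2\to\infty$.*

1. *The factors (1.1) can be computed with $(2+o(1))np$ multiplications.*
2. *Every program that computes an orthonormal basis $U_{new}$ of $\operatorname{ran}(X+ab^T)$ with $\operatorname{rank}(U_{new}-U)=o(p)$ needs $(2-o(1))np$ multiplications. Without the rank condition, it needs $(3/2-o(1))np$.*
3. *Fix $N\ge2$ and $s\ge1$. Consider programs for (1.1) on $N$ processors that exchange $o(n)$ numbers in $s$ rounds and are valid without orthogonality (Definition 2.2). Their least number of multiplications lies between*
$$
\Big(2+\frac1{2s}-o(1)\Big)np\quad\text{and}\quad\Big(2+\min\Big\{\frac12,\frac1s\Big\}+o(1)\Big)np .
$$

The upper bounds follow from Proposition 3.1 and Theorem 4.2, and the lower bounds from Theorems 4.6 and 4.7.

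### 1.2. Scope of the results

The algorithms exchange multiplications for additions. No claim is made about running time or floating-point stability. Two gaps remain: between $3/2$ and $2$ for corrections of unrestricted rank, and between $1/(2s)$ and $1/s$ for $s\ge2$.

### 1.3. Notation and preliminaries

We write $St(n,p)=\{U\in\mathbb R^{n\times p}:U^TU=I\}$ and assume $n>p$. The linear and quadratic Taylor terms of a smooth function $f$ at the origin are $f^{(1)}$ and $f^{(2)}$. A *product* is a quadratic form that factors into two real linear forms. A continuous matrix function has constant rank on the open set where its rank is maximal, so we can arrange constant rank by shrinking an open set.

A bilinear form on $\mathcal H\times\Theta$ is regarded as a quadratic form on $\mathcal H\oplus\Theta$. The *width* of a space $\mathcal F$ of such forms is

$$
\operatorname{wd}\mathcal F=\dim\operatorname{span}\{f(\cdot,\theta):f\in\mathcal F,\ \theta\in\Theta\}.
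$$

Passing to a subspace of codimension $c$ has the following effects, which account for most error terms below.

- In $\mathcal H$, it lowers the width by at most $c$ and $\dim\mathcal F$ by at most $c\dim\Theta$.
- In $\mathcal F$, it lowers the width by at most $c\dim\Theta$.
- In $\Theta$, it lowers the width by at most $c\dim\mathcal F$.

## 2. Problem statement and review of the state of the art

**Definition 2.1.** A *program* is a finite sequence of operations on the inputs, real constants and earlier results. Real linear combinations are free. Multiplying two values, dividing two values or taking a square root counts as one *multiplication*. The program must be correct on some nonempty open set of inputs on which all divisors are nonzero and all radicands positive.

This covers finite algorithms with sign tests: shrink the open set until every tested quantity and every radicand either vanishes identically or has constant sign. Our upper bounds also hold if multiplications by constants are charged.

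Since $X+ab^T=(U+ab^TW^{-1})W$, we take $W=I$ in the lower bounds. Unless stated otherwise, the input $(U,a,b)$ ranges over $St(n,p)\times\mathbb R^n\times\mathbb R^p$. A program may therefore exploit $U^TU=I$.

**Definition 2.2.** In an *$s$-round program*, each of $N$ processors holds $W$, $b$ and $n/N$ rows of $(U,a)$, and returns the corresponding rows of $U_{new}$. Local phases $0,\dots,s$ are separated by rounds $1,\dots,s$, in which values are broadcast. Multiplications are summed over all processors.

The program is *valid without orthogonality* if, for $W=I$ and all inputs in a nonempty open subset of $\mathbb R^{n\times p}\times\mathbb R^n\times\mathbb R^p$, its output has the form

$$
U+\big(\lambda(a-UU^Ta)+\mu Ub\big)b^T,\qquad\lambda\ne0. \tag{2.1}
$$

The scalars $\lambda,\mu$ may be arbitrary functions of the input.

Direct evaluation of (1.1) has this property, as do both update algorithms below.

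**Objective.** Find the least coefficient of $np$ in the number of multiplications.

### Review: operation counts

The identity $\rho^2=a^Ta-y^Ty$ makes all scalars available before $q$ is formed. Thus

$$
U_{new}=U+x\,(\beta w/\rho)^T,\qquad x=a-Uy+\tau Uw,\qquad\tau=\alpha\rho/\beta. \tag{2.2}
$$

Evaluating $x$ as $a-U(y-\tau w)$ gives $3np+O(n+p^3)$ multiplications and needs one round. I know of no smaller published count for an explicit update of the basis.

## 3. An elementary approach

Winograd's inner product algorithm [13] halves the cost of $Uz$ once a certain quadratic form has been evaluated on each row of $U$. These values can be obtained almost for free while computing $U^Ta$.

**Proposition 3.1.** *The factors (1.1) can be computed with $\frac52np+O(n+p^3)$ multiplications, in one round on any fixed number of processors.*

*Proof.* Append a zero column to $U$ if $p$ is odd. Put $\varepsilon_j=(-1)^{j-1}$ and

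$$
\nu(v)=\sum_j\varepsilon_jv_j^2=\sum_{l=1}^{p/2}(v_{2l-1}+v_{2l})(v_{2l-1}-v_{2l}).
$$

Let $u_i$ be row $i$ of $U$, let $u_0=0$, and put $A_i=a_i+\dots+a_n$. Form

$$
m_{ij}=(u_{ij}-u_{i-1,j})(u_{ij}+u_{i-1,j}+A_i).
$$

Summing over columns and rows gives

$$
\sum_i m_{ij}=u_{nj}^2+y_j,\qquad
\sum_j\varepsilon_jm_{ij}=\nu(u_i)-\nu(u_{i-1})+A_i\sum_j\varepsilon_j(u_{ij}-u_{i-1,j}).
$$

Hence $np+n+p$ multiplications give $y$ and all $\nu(u_i)$. Next compute $a^Ta$, $z=y-\tau w$ and $\hat z_j=\varepsilon_jz_j/2$. The identity

$$
(Uz)_i=\nu(u_i+\hat z)-\nu(u_i)-\nu(\hat z)
$$

gives $Uz$ with $(n+1)p/2$ multiplications. The outer product in (2.2) takes $np$ more.

With distributed rows, each processor applies these identities to its own block. Only the contributions to $y$ and $a^Ta$ are exchanged. ∎

To go further, the products with $U^T$ and $U$ must overlap in time. Split $U=(U_1,\dots,U_s)$ into column blocks of equal size, and split $y$ and $w$ accordingly. Put $U_0=U_{s+1}=0$ and $y_0=0$. For $t=0,\dots,s$, define

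$$
C_t=U_t-U_{t+1},\qquad\bar y_t=y_1+\dots+y_t,\qquad\bar w_t=w_1+\dots+w_t.
$$

Summation by parts gives

$$
y_{t+1}=y_t-C_t^Ta,\qquad Uy=\sum_tC_t\bar y_t,\qquad Uw=\sum_tC_t\bar w_t,\qquad\sum_tC_t=0. \tag{3.1}
$$

The vector $\bar y_t$ is known before $C_t$ is first used. The three products involving $C_t$ can therefore be computed together.

For example, take single columns $C_t=(c_{it})_i$ and form the numbers $c_{it}(a_i+\bar y_t)$. Their sum over $i$ gives $C_t^Ta$ after one correction, and their sum over $t$ is $(Uy)_i$. Thus $UU^Ta$ can be computed with $n(p+1)+p$ multiplications for every matrix $U$.

This does not yet give (2.2). The scalar $\tau$ is known only after all of $y$, so $Uw$ must be carried along separately.

## 4. General bounds for the rank-one update

The following lemma shares multiplications among all three products. It leaves an unwanted term, which will cancel by (3.1).

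**Lemma 4.1.** *Let $k\ge2$ and $d=k^2$. There is a bilinear map $E$, depending only on $n$ and $k$, such that for $C\in\mathbb R^{n\times d}$, $v,v'\in\mathbb R^d$ and $a\in\mathbb R^n$, the vectors*

$$
Cv,\qquad Cv'+E(C,a),\qquad C^Ta
$$

*can be computed with at most $(1+3/k)nd+O_k(1)$ multiplications.*

*Proof.* Divide the rows into groups of size $\binom dk$, and treat the $O_k(1)$ leftover rows directly. Within a group, label the rows by the $k$-subsets $S$ of $\{1,\dots,d\}$. Write $v(S)=\sum_{l\in S}v_l$. For $j\notin S$, form

$$
m_{S,j}=c_{S,j}\big(v_j+v(S)-v'(S)+a_S\big).
$$

This takes $d-k$ multiplications per row.

For the first vector, use

$$
\sum_{j\notin S}m_{S,j}=\sum_{j\notin S}c_{S,j}v_j+\Big(\sum_{j\notin S}c_{S,j}\Big)\big(v(S)-v'(S)+a_S\big).
$$

One multiplication removes the last term, and $k$ more supply the terms of $(Cv)_S$ with $j\in S$.

For the second vector, compute for each $(k+1)$-subset $T$

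$$
\begin{aligned}
\sigma_T&=\sum_{j\in T}m_{T\setminus j,j}-\Big(\sum_{j\in T}c_{T\setminus j,j}\Big)\big(v(T)-v'(T)\big)\\
&=\sum_{j\in T}c_{T\setminus j,j}\,(v'_j+a_{T\setminus j}).
\end{aligned}
$$

There are $(d-k)/(k+1)\le k-1$ such sets per row. Let $E(C,a)_S$ be the part of $\sum_{T\supset S}\sigma_T$ that involves $a$. Then

$$
\sum_{T\supset S}\sigma_T+\sum_{l\in S}\Big(c_{S,l}-\sum_{T\supset S}c_{T\setminus l,l}\Big)v'_l=(Cv')_S+E(C,a)_S,
$$

at a cost of $k$ further multiplications per row.

For the third vector, fix $j$ and sum $m_{S,j}$ over the rows with $j\notin S$ in all groups. The result is $\sum c_{S,j}a_S$ plus a linear combination of the $2d$ entries of $v,v'$. The coefficients of this combination are signed sums of entries of $C$. Removing it for every $j$ takes $2d^2$ multiplications in total. The missing terms $c_{S,j}a_S$ with $j\in S$ take $k$ per row.

The count per row is at most $(d-k)+(k+1)+(k-1)+k+k=d+3k$. ∎

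**Theorem 4.2.** *For every $\epsilon>0$ and $s\ge1$, the factors (1.1) can be computed with at most*

$$
(2+1/s+\epsilon)np+O_{\epsilon,s}(n+p^3)
$$

*multiplications, in $s$ rounds on any fixed number of processors.*

*Proof.* Choose $k\ge\max\{2,6/\epsilon\}$. Pad $U$ and $w$ with zeros so that each of the $s$ blocks has $e\le p/s+k^2$ columns, where $k^2$ divides $e$.

For $t=0,\dots,s$ in turn, apply Lemma 4.1 to $C_t$, $\bar w_t$, $\bar y_t$ and $a$, taking $k^2$ columns at a time. For $t<s$, the vector $C_t^Ta$ gives $\bar y_{t+1}$, which requires one round. The sum $a^Ta$ is exchanged in the first round.

By (3.1), the other results add up to $Uw$ and $Uy$. The terms $E$ cancel because they are linear in $C_t$ and $\sum_tC_t=0$. The cost so far is

$$
(s+1)(1+3/k)ne+O_{k,s}(p)\le(1+1/s+\epsilon)np+O_{k,s}(n).
$$

Formula (2.2), the scalars and $W_{new}$ take $np+O(n+p^3)$ more. ∎

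### Lower bounds

We use Strassen's passage to second-order Taylor terms [12]. A proof of this version is given in the appendix.

**Lemma 4.3.** *Let the inputs of a program depend smoothly on a vector of parameters. Each multiplication determines a product whose factors are linear Taylor terms of its operands or its result. For every computed value $f$, the form $f^{(2)}$ is a linear combination of the products on which $f$ depends and the quadratic terms of the inputs.*

Let $\mathcal P$ be the span of these products. Suppose that $\mathcal P$ contains a $D$-dimensional space of forms vanishing on some subspace of parameters. Restrict to that subspace, go through the products in order, and discard each one that lies in the span of its predecessors. We call this *pruning*. At most $\dim\mathcal P-D$ products remain, and the span of every initial segment of the restricted products is unchanged.

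**Lemma 4.4.** *Let $\pi_1,\dots,\pi_L$ be products on $\mathcal H\oplus\Theta$ whose span contains a space $\mathcal F$ of bilinear forms on $\mathcal H\times\Theta$.*

(a) *We have $L\ge\operatorname{wd}\mathcal F$.*

(b) *Suppose that a subspace $\mathcal F'\subset\mathcal F$ lies in the span of $\pi_1,\dots,\pi_{L'}$. Then the factors of $\pi_{L'+1},\dots,\pi_L$, restricted to $\mathcal H$, span a space of dimension at most $2L-\operatorname{wd}\mathcal F-\operatorname{wd}\mathcal F'$.*

*Proof.* Write $\pi_k=\ell_k\ell'_k$. The vectors $\kappa$ with $\sum\kappa_k\pi_k\in\mathcal F$ form a linear space. Choose one whose support $\Lambda$ contains the supports of all the others. Choose $\kappa'$ in the same way for $\mathcal F'$, among vectors supported in $\{1,\dots,L'\}$. Its support $\Lambda'$ lies in $\Lambda$. Put

$$
\mathcal I=\{(\ell_k(H),\ell'_k(H))_{k\in\Lambda}:H\in\mathcal H\}\subset\mathbb R^{2|\Lambda|}.
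$$

If $H$ maps to zero, then $f(H,\theta)=f(0,\theta)=0$ for all $f\in\mathcal F$ and all $\theta$. Hence $\dim\mathcal I\ge\operatorname{wd}\mathcal F$. Likewise, the projection of $\mathcal I$ to the coordinates in $\Lambda'$ has dimension at least $\operatorname{wd}\mathcal F'$.

Let $B$ and $B'$ be the symmetric bilinear forms associated with $\sum\kappa_kx_kx'_k$ and $\sum\kappa'_kx_kx'_k$ on $\mathbb R^{2|\Lambda|}$. Both vanish on $\mathcal I\times\mathcal I$, because $f(H,0)=0$. The form $B$ is nondegenerate. The $B$-orthogonal complement $\mathcal I^\perp$ thus has dimension $2|\Lambda|-\dim\mathcal I$ and contains $\mathcal I$. This proves (a).

Let $\Delta$ multiply the $k$th pair of coordinates by $\kappa'_k/\kappa_k$. Then $B'(x,z)=B(\Delta x,z)$, so $\Delta\mathcal I\subset\mathcal I^\perp$. Also $\dim\Delta\mathcal I\ge\operatorname{wd}\mathcal F'$. The projection to the coordinates with $k>L'$ annihilates $\Delta\mathcal I$. The image of $\mathcal I^\perp$, and hence of $\mathcal I$, therefore has dimension at most

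$$
2|\Lambda|-\operatorname{wd}\mathcal F-\operatorname{wd}\mathcal F'.
$$

The products outside $\Lambda$ contribute at most $2(L-|\Lambda|)$ further factors. ∎

The geometric input is that an orthonormal basis of a moving hyperplane must turn in almost all directions. This reflects the curvature of the Grassmann manifold.

**Lemma 4.5.** *Let $Y(b)\in St(p+1,p)$ be smooth on an open subset of $\mathbb R^p$, with smooth unit normal $g(b)$. Suppose that $\partial_1g,\dots,\partial_pg$ span $g^\perp$.*

(a) *At every point, the matrices $\partial_jY$ have no common nonzero kernel vector.*

(b) *At some point, their ranges together span a space of dimension at least $p$.*

*Proof.* The matrix $Y^T\partial_jY$ is skew-symmetric, and $g^T\partial_jY=-(\partial_jg)^TY$. If $(\partial_jY)v=0$ for all $j$, the second identity gives $Yv=0$. This proves (a).

Let $\mathcal K=\{z:z^T\partial_jY=0\text{ for all }j\}$. For $z=Yv+cg\in\mathcal K$,

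$$
0=z^T(\partial_jY)v=-c\,(\partial_jg)^TYv.
$$

If $c\ne0$, then $v=0$ and $g\in\mathcal K$, contrary to the hypothesis. Hence $\mathcal K\subset g^\perp$.

Shrink the domain so that $\dim\mathcal K$ is constant, and take smooth local sections $z$ and $z'=Yv'$ of $\mathcal K$. Skew-symmetry gives $Y^T(\partial_jY)v'=0$, so

$$
(\partial_jY)v'=-(z'^T\partial_jg)\,g.
$$

Differentiating $z^T\partial_jY=0$ shows that $(\partial_iz)^T\partial_jY$ is symmetric in $i,j$. Multiply by $v'$ and use $(\partial_iz)^Tg=-z^T\partial_ig$. It follows that $(z^T\partial_ig)(z'^T\partial_jg)$ is symmetric in $i,j$. Thus $z$ and $z'$ are linearly dependent, and $\dim\mathcal K\le1$. ∎

**Theorem 4.6.** *Suppose that a program with $L$ multiplications computes an orthonormal basis $U_{new}$ of $\operatorname{ran}(U+ab^T)$ on a nonempty open subset of $St(n,p)\times\mathbb R^n\times\mathbb R^p$.*

(a) *If $\operatorname{rank}(U_{new}-U)\le r$ on this set, then $L\ge2n(p-r)-O(p^3)$.*

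(b) *If the program also computes $U^Ta$, correctly on a neighborhood of this set in the space of unconstrained inputs, then $L\ge2np-O(p^3)$.*

(c) *In all cases, $L\ge\frac12n(3p-1)-O(p^3)$.*

*The implied constants are absolute.*

*Proof.* Shrink the set so that $b\ne0$ and $Z=(U,a)$ has full column rank. Then $U_{new}=ZM$ for a smooth $(p+1)\times p$ matrix $M$. Put $J=\binom I0$, and shrink again so that $M-J$ has constant rank.

Fix $Z_0=(U_0,a_0)$. The map $b\mapsto\operatorname{ran}(U_0+a_0b^T)$ is a chart for the hyperplanes of $\operatorname{ran}(Z_0)$, so Lemma 4.5 applies. Let $b_0$ be the point it provides, and let $\dot M(\theta)$ be the derivative of $M$ with respect to $b$ in direction $\theta$. The matrices $\dot M(\theta)$ have no common nonzero kernel vector. Their ranges span a space $\mathcal R$ of dimension at least $p$.

Put $m=n-p-1$, and let $Q\in St(n,m)$ span $\operatorname{ran}(Z_0)^\perp$. For small $H=(G,h)\in\mathbb R^{m\times(p+1)}$ and $\theta\in\mathbb R^p$, use the admissible inputs

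$$
U=U_0(I-G^TG)^{1/2}+QG,\qquad a=a_0+Qh,\qquad b=b_0+\theta.
$$

Their quadratic terms lie in the span $\mathcal G$ of the entries of $G^TG$, and $\dim\mathcal G\le p^2$.

Restrict $H$ to the subspace $\mathcal H$ on which $M^{(1)}$ vanishes at both $(G,0)$ and $(0,h)$, with $\theta=0$. Its codimension is $O(p^2)$. The quadratic term of $Q^TU_{new}=HM$ is then

$$
H\dot M(\theta). \tag{4.1}
$$

Let $\mathcal F$ be the span of the entries of (4.1). Before the restriction to $\mathcal H$, these $mp$ entries are linearly independent, since there is no common kernel vector. By Lemma 4.3, $\mathcal F\subset\mathcal P+\mathcal G$. Thus $\mathcal F\cap\mathcal P$ has codimension at most $p^2$ in $\mathcal F$.

(a) Let $\mathcal N$ and $\mathcal A$ be the kernel and range of $M-J$ at the base point. Then $\dim\mathcal N\ge p-r$ and $\dim\mathcal A\le r$. Differentiating a smooth section of the kernel gives $\dot M(\theta)\mathcal N\subset\mathcal A$.

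The entries of $H\dot M(\theta)v$ with $v\in\mathcal N$ therefore vanish when $H\mathcal A=0$. Their span meets $\mathcal P$ in dimension at least $m(p-r)-O(p^3)$. Pruning on the subspace $H\mathcal A=0$ leaves at most

$$
L-m(p-r)+O(p^3)
$$

products. On that subspace, the width of $\mathcal F\cap\mathcal P$ is at least

$$
m\dim\big((\mathcal R+\mathcal A)/\mathcal A\big)-O(p^3)\ge m(p-r)-O(p^3).
$$

Lemma 4.4(a) gives the claim.

For (b) and (c), prune instead on $\theta=0$, where all of $\mathcal F$ vanishes. This leaves $L_1\le L-mp+O(p^3)$ products. Call their span $\mathcal P_1$.

(b) The unconstrained inputs $U_0+QG$ and $a_0+Qh$ have the same linear terms as before, so they give the same products. They have no quadratic terms. Hence the entries of $(U^Ta)^{(2)}=G^Th$ lie in $\mathcal P_1$. As bilinear forms in $(G,h)$, they have width at least $mp-O(p^3)$. By Lemma 4.4(a), $L_1\ge mp-O(p^3)$.

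(c) The matrix $Z_0^TZ$ is invertible at the base point, has no linear term, and has quadratic terms in $\mathcal G$. The identity $Z_0^TU_{new}=(Z_0^TZ)M$ shows that the entries of $M^{(2)}$ lie in $\mathcal P_1+\mathcal G$.

Let $K$ consist of the first $p$ rows of $M$. Then $U_{new}=(U+ab_0^T)K$, and orthonormality gives

$$
(KK^T)^{-1}=I+yb_0^T+b_0y^T+(a^Ta)b_0b_0^T.
$$

Since $K^{(1)}=0$, the quadratic terms of this matrix lie in $\mathcal P_1+\mathcal G$. Multiply by $v^T$ on the left and $b_0$ on the right, where $v\perp b_0$. The result is $\|b_0\|^2v^Ty$. Consequently $\mathcal P_1$ contains a form

$$
h^TGv+\Gamma_v(G),\qquad\Gamma_v\in\mathcal G.
$$

Its derivatives with respect to $h$ are linear combinations of the $2L_1$ factors. As $v$ ranges over $b_0^\perp$, these derivatives span at least $m(p-1)-O(p^3)$ dimensions. Hence $2L_1\ge m(p-1)-O(p^3)$. ∎

The argument for (b) does not extend to all programs, because orthogonality makes $U^Ta$ cheaper than a general matrix-vector product. For orthonormal columns $u,u'$, the complex vector $\zeta=u+a+\mathrm iu'$ satisfies

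$$
\zeta^T\zeta=a^Ta+2u^Ta+2\mathrm i\,u'^Ta.
$$

A sum of two complex squares is one complex product, which takes three real multiplications. Thus $U^Ta$ costs at most $\frac34np+O(n)$ on $St(n,p)$. Parts (a) and (c) allow for all savings of this kind.

### Communication rounds

**Theorem 4.7.** *An $s$-round program on $N\ge2$ processors that is valid without orthogonality and broadcasts $V$ values in total needs at least*

$$
\Big(2+\frac1{2s}\Big)np-3n-O\big(Np(V+p)\big)
$$

*multiplications. The implied constant is absolute.*

*Proof.* We may assume $m=n/N-p-1>0$, since otherwise the error term absorbs the bound. Put $\delta=p(V+p)$.

Let $Z_i$ be the block of $Z=(U,a)$ on processor $i$, and let $y^i$ be its contribution to $y$. Write the output (2.1) as

$$
U+Zz\,b^T,\qquad z=\binom{\mu b-\lambda y}{\lambda}.
$$

Let $\phi_t$ list the values broadcast in rounds $1,\dots,t$. Choose a base point where $b=b_0\ne0$, every $Z_i$ has full column rank, and all maps $Z_i\mapsto(\phi_t,y^i)$ have locally constant rank. Near this point, $z,\lambda,\mu$ are smooth.

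*Step 1: what the messages determine.* Let $\mathcal Y_t^i$ consist of the vectors $v$ such that $v^Tdy^i$ vanishes on every variation of $Z_i$ with $d\phi_t=0$. These spaces increase with $t$. Put $d_t^i=\dim\mathcal Y_t^i$. Since $dy^i$ is onto, $d_0^i=0$.

Choose a space $\Xi_t^i$ of variations of $Z_i$ with $d\phi_t=0$ that $dy^i$ maps bijectively onto $(\mathcal Y_t^i)^\perp$. If such a variation has $dz=0$, then $d\lambda=0$ and $dy^i$ is parallel to $b_0$. Hence

$$
\dim dz(\Xi_t^i)\ge p-1-d_t^i. \tag{4.2}
$$

A variation in $\Xi_s^i$ leaves the output of every other processor unchanged to first order, so it has $dz=0$. Therefore $d_s^i\ge p-1$.

*Step 2: pruning.* Fix $t<s$ and a processor $i$, which performs $L_i$ multiplications. Let $j=i+1$ cyclically. Let the $m$ orthonormal columns of $Q$ span the orthogonal complement of the range of $Z_i$ at the base point.

Vary $Z_i$ by $QH$ with $H=(G,h)$, vary $Z_j$ by $\xi\in\Xi_t^j$, and vary $b$ by $\theta$. Restrict $H$ so that $d\phi_s$ and $dz$ vanish at both $(G,0)$ and $(0,h)$. This imposes $O(V+p)$ conditions.

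The products of all other processors now depend only on $(\xi,\theta)$. Hence $\dim\mathcal P\le L_i+O(p^2)$. After multiplication by $Q^T$, the output of processor $i$ has quadratic term

$$
H\,dz(\xi,\theta)\,b_0^T+Hz_0\theta^T, \tag{4.3}
$$

where $z_0\ne0$ is the base value of $z$. Multiplying (4.3) by vectors orthogonal to $b_0$ gives at least $m(p-1)-O(\delta)$ independent forms that vanish at $\theta=0$. Order the products by phase and prune on $\theta=0$. The number remaining satisfies

$$
\tilde L\le L_i-m(p-1)+O(\delta). \tag{4.4}
$$

Call a remaining product *early* if it belongs to one of the phases $0,\dots,t$, and *late* otherwise.

*Step 3: the late products.* By (4.3), the entries of $H\,dz(\xi)$ lie in the span of the products. No early product has a term bilinear in $(H,\xi)$. Indeed, those of processor $i$ do not depend on $\xi$, and the others do not depend on $H$.

For each $\xi$, the entries of $H\,dz(\xi)$ are therefore combinations of the late factors, viewed as forms in $H$. Set $h=0$, which drops one coordinate of $dz$. By (4.2), the late factors, viewed as forms in $G$, span at least

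$$
m(p-2-d_t^j)-O(\delta) \tag{4.5}
$$

dimensions.

*Step 4: the early products.* If a smooth map $\Phi$ has constant rank, then $\Phi^{(2)}(x)\in\operatorname{ran}d\Phi$ for every $x\in\ker d\Phi$. To see this, expand $\Phi$ along a curve in its fiber with tangent $x$.

Apply this to $\Phi=(\phi_{t+1},y^i)$ as a function of $Z_i$. Our variations $QH$ lie in $\ker d\Phi$. For $v\in\mathcal Y_{t+1}^i$, there is a vector $\eta$ with $v^Tdy^i=\eta^Td\phi_{t+1}$. At $\xi=0$ it follows that

$$
h^TGv=v^T(y^i)^{(2)}=\eta^T\phi_{t+1}^{(2)}.
$$

These forms lie in the span of the early products. As bilinear forms in $(G,h)$, they have width at least $md_{t+1}^i-O(\delta)$.

By the same argument, the forms $h^TGv$ with $v\in\mathcal Y_s^i$ lie in the span of all products. Their width is at least $m(p-1)-O(\delta)$.

*Step 5: summation.* Lemma 4.4(b) and (4.5) give

$$
m(p-2-d_t^j)\le2\tilde L-m(p-1)-md_{t+1}^i+O(\delta).
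$$

Together with (4.4), this yields

$$
L_i\ge m\Big(2p-\frac52+\frac{d_{t+1}^i-d_t^j}{2}\Big)-O(\delta).
$$

Sum over $i$ and average over $t=0,\dots,s-1$. The differences telescope. By Step 1,

$$
\sum_iL_i\ge Nm\Big(2p-\frac52+\frac{p-1}{2s}\Big)-O(N\delta).
$$

Since $Nm=n-N(p+1)$, the theorem follows. ∎

## 5. Relation to existing work

**Sharing multiplications.** The second half of Proposition 3.1 is Winograd's algorithm [13]. Using products $c_{ij}(a_i+v_j)$ to obtain $Cv$ and $C^Ta$ together is the classical device for symmetric matrix-vector products; see [7, 11]. It requires both vectors in advance. Brockett and Dobkin [4] showed that a large matrix can be applied to a bounded number of given vectors with $1+o(1)$ multiplications per entry. Lemma 4.1 is a self-contained variant that includes a transposed product. Its labeling by subsets is the one used in coded caching [8].

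The additional ingredients here are the two telescoping identities of Section 3. In particular, (3.1) permits sharing when one product needs the result of another.

**Lower bounds.** The bound $np$ for a general matrix-vector product is due to Winograd [14], and Lemma 4.4(a) is a form of it. Combining independence of outputs with such a bound goes back to Fiduccia [7]; see also [5]. Those results concern prescribed functions of unconstrained inputs. Theorem 4.6 lets the program choose the basis and exploit orthogonality.

Trade-offs between synchronization and work are known for fixed dependency graphs [10]. Theorem 4.7 ranges over all programs in Definition 2.2 that are valid without orthogonality, and it rests on Lemma 4.4(b).

**Updating matrix decompositions.** The QR and SVD updates of [6, 3] preserve additional structure in $W$. The methods of [2, 9] approximate updates of matrix functions and polar factors by low-rank corrections. To my knowledge, the least number of multiplications for an exact rank-one correction of an orthonormal basis has not been determined before.

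## Appendix A. Proof of Lemma 4.3

Use induction along the program. Linear operations preserve the claim. For $h=fg$,

$$
h^{(2)}=f(0)g^{(2)}+g(0)f^{(2)}+f^{(1)}g^{(1)},
$$

so the new product is $f^{(1)}g^{(1)}$. For $h=f/g$, apply this identity to $f=hg$ and solve for $h^{(2)}$, using $g(0)\ne0$. The new product is $h^{(1)}g^{(1)}$. For $h=\sqrt f$, apply it to $f=h^2$, using $h(0)\ne0$. The new product is $(h^{(1)})^2$. ∎
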